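# Only spherical laws can hide: a gap theorem for k-means against the radial null

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent diagnostic for hidden subclasses compares the k-means gains of a class with those of its *radial null*, which keeps every Mahalanobis radius and randomises every direction. We ask which distributions this comparison cannot see. After whitening, they are exactly the elliptical ones. For any law on $\mathbb R^d$, $d\ge2$, with finite second moment, let $\Delta_k$ be the increase in optimal $k$-means distortion caused by randomising directions. Either the law is spherical and every $\Delta_k$ is zero, or $\Delta_k\ge c\,k^{-2/(d-1)}$ for some $c>0$ and all large $k$. The exponent is sharp. No density, smoothness or higher moment is assumed, so the theorem detects asymmetry that leading-order quantisation formulas miss. For finite Gaussian mixtures and for laws on a sphere, two centres already suffice. In general no fixed number of centres suffices, and without whitening a class can cluster strictly worse than its null.

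**Keywords** k-means · radial null · spherical symmetry · whitening · optimal quantisation · principal points

## 1 Introduction

Clustering reduces distortion whether or not the data contain groups, so a reduction is informative only against a reference. Oban (2026), studying subclasses hidden by coarse supervision, builds the reference from the class itself. Each observation keeps its Mahalanobis radius and receives a uniform direction. The k-means gains of this cloud then serve as a floor that the gains of the class must clear.

This construction invites a question. Randomising directions erases every subclass that differs from the others by direction, while k-means reports one number for each $k$. Can a class have directional structure and still match its null at every order? We make three claims.

**A gap theorem.** In whitened coordinates it cannot. Every non-spherical law has strictly smaller distortion than its null at all large orders, by at least a constant times $k^{-2/(d-1)}$ (Theorem 1). The asymmetry may be carried by a singular component that contributes a vanishing share of the distortion.

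**Detection at order two.** Every non-spherical finite Gaussian mixture is separated from its null by two-means, whatever its weights, means and covariances. The same holds for every non-uniform law on a sphere (Theorem 2).

**Two limits.** Detection can be delayed beyond any prescribed order (Proposition 1). Whitening is necessary: the null is a floor for all laws with covariance $\Sigma$ only when $\Sigma$ is scalar (Proposition 2).

**Contributions.** (i) We identify the laws invisible to the whitened radial null and the sharp worst-case rate at which all others separate from it. (ii) We deduce that spherical symmetry can be read from optimal centres alone. (iii) We give two families in which the first gain decides. Table 1 records the status of each result.

**Table 1.** Results and their status.

| Result | Statement in brief | Status |
|---|---|---|
| Observation 1 | randomising directions cannot lower distortion | known argument |
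| Theorem 1 | the gap is always zero, or eventually at least of order $k^{-2/(d-1)}$ | new |
| Corollary 1 | k-means characterises spherical symmetry | new |
| Theorem 2(i) | two-means detects Gaussian mixtures | new |
| Theorem 2(ii) | two-means detects non-uniformity on a sphere | adapted (Funk–Hecke method) |
| Proposition 1 | no fixed order suffices | new construction |
| Proposition 2 | the floor fails without whitening | new |

## 2 Related work

**Reference laws.** The gap statistic compares clustering with a uniform reference (Tibshirani et al 2001), and SigClust uses a Gaussian one (Liu et al 2008). SigClust can have little power against mixtures when a nuisance variance is large (Chakravarti et al 2019). Resampling directions at fixed radii is an established way to calibrate tests of spherical symmetry (Koltchinskii and Li 1998). Oban (2026, Proposition 4) bounds the two-means gain of the radial null, but does not determine which laws it separates.

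**Rotations and high resolution.** Averaging a codebook over rotations is a classical device in source coding (Sakrison 1968; Lapidoth 1997). The closest known route to a strict inequality is Zador's theorem (Graf and Luschgy 2000, Theorem 6.2). Under a moment of order greater than two, $k^{2/d}$ times the optimal distortion converges to a constant multiple of $\|p\|_{d/(d+2)}$, where $p$ is the density of the absolutely continuous part. Strict concavity then gives a positive gap when $p$ is not radial. This argument says nothing about a standard Gaussian mixed with a non-uniform law on a centred sphere, since the two limits coincide. Theorem 1 covers every law with finite second moment.

**Characterisation by quantisers.** Principal points of elliptical laws were studied by Flury (1990) and Tarpey et al (1995). Liu and Pagès (2020) characterise a law by its distortion as a function on all codebooks. We use only the minimum values of that function.

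**Borrowed tools.** We use companding (Bennett 1948), a local radius in the style of Mettu and Plaxton (2003), and insertion and deletion of centres as in the micro–macro inequalities of Graf et al (2012). Their cell estimates assume a regular density. Rotation invariance takes over that role here.

## 3 Setting and the radial null

Throughout, $d\ge2$ and all laws have finite second moment. For a law $P$ on $\mathbb R^d$ and a finite codebook $C$, put
$$D_P(C)=\int\operatorname{dist}(x,C)^2\,dP(x),\qquad D_P(k)=\min_{|C|\le k}D_P(C),\qquad G_P(k)=D_P(k-1)-D_P(k).$$

We use the following standard facts (Graf and Luschgy 2000, Sections 4 and 6). Optimal codebooks exist, and $D_P(k)\to0$. If the support of $P$ has at least $k$ points, an optimal codebook has $k$ distinct centres, its cells have positive mass and null boundaries, and each centre is its cell mean. For such $P$, if $P_n\to P$ in $W_2$, then optimal codebooks of $P_n$ stay bounded and their limit points are optimal for $P$.

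Let $X$ have mean $\mu$ and non-singular covariance $\Sigma$, and let $Y=\Sigma^{-1/2}(X-\mu)$. The radial null of $X$ is
$$X^0=\mu+\Sigma^{1/2}|Y|\,U,$$
where $U$ is uniform on the unit sphere and independent of $Y$.

For any law $P$, let $P^\circ$ be the law of $OY$, where $Y\sim P$ and $O$ is an independent Haar orthogonal matrix. Call $P$ *spherical* if $P=P^\circ$. When $P$ is the law of a whitened class, $P^\circ$ is its radial null, and $P$ is spherical exactly when the original class is elliptical. Define the *gap* and the *margin* by
$$\Delta_k=D_{P^\circ}(k)-D_P(k),\qquad M_k=G_P(k)-G_{P^\circ}(k).$$
For centred $P$ we have $\Delta_1=0$ and $\Delta_k=M_2+\dots+M_k$.

**Observation 1 (The null is a floor).** *For every $P$ and $k$, $\Delta_k\ge0$. If $\Delta_k=0$, every orthogonal image of an optimal $k$-point codebook of $P^\circ$ is optimal for $P$.*

Indeed, $D_{P^\circ}(C)=\mathbb E\,D_P(O^{-1}C)\ge D_P(k)$, and the integrand is continuous in $O$.

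## 4 Theory

### 4.1 The gap theorem

**Theorem 1 (Gap theorem).** *If $P$ is not spherical, then*
$$\liminf_{k\to\infty}\;k^{2/(d-1)}\,\Delta_k>0.$$
*The exponent is sharp: every law on a centred sphere has $\Delta_k=O(k^{-2/(d-1)})$.*

The proof (Appendices A.1–A.4) starts from an optimal codebook of $P^\circ$ and slides centres along their spheres towards the directions that $P$ favours. This helps at radii that carry the chosen asymmetry and may hurt elsewhere. The helpful radii need not contain an interval, and the other radii may hold almost all the centres. We therefore slide only within a union of shells that depends on $k$, and pay for every shell boundary. A level-set argument finds shells on which the gain exceeds this cost.

**Corollary 1 (Characterisation of spherical laws).** *For centred $P$ the following are equivalent:*

*(a) $P$ is spherical;*

*(b) $\Delta_k=0$ for infinitely many $k$;*

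*(c) for infinitely many $k$, some optimal $k$-point codebook of $P$ remains optimal under every orthogonal map;*

*(d) $M_k\le0$ for every $k\ge2$.*

*If they fail, the first non-zero margin is positive and infinitely many margins are negative.*

*Proof.* Statement (a) implies the others, and (b) implies (a) by Theorem 1. A codebook as in (c) has $D_{P^\circ}(C)=D_P(k)$, which gives (b). Statement (d) gives $\Delta_k\le0$, hence (b). Finally, the partial sums $\Delta_k$ of the margins are non-negative, eventually positive and tend to zero. ■

### 4.2 When two centres suffice

**Theorem 2 (Detection by two-means).** *Suppose that $P$ is either (i) a finite mixture of non-singular Gaussian laws, or (ii) supported on a centred sphere of positive radius. Then $\Delta_2=0$ if and only if $P$ is spherical.*

Whitening preserves the family (i). Every non-elliptical Gaussian mixture therefore has a strictly positive first margin after whitening, with no condition on separation or balance. Part (ii) says that, among all laws on a sphere, the uniform law is the unique maximiser of the optimal two-means distortion. The proof is in Appendix A.5.

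### 4.3 Two limits

**Proposition 1 (No fixed order suffices).** *For every $K$ and $w\in(0,1)$ there is a centred law with identity covariance that places total mass $w$ on the vertices of a regular simplex and has $\Delta_k=0$ for all $k\le K$.*

For the next statement, recall the two-subclass model of Oban (2026): $H=Su+\eta$ with $u$ a unit vector. Here $S$ is an equal mixture of $\mathcal N(\pm m,\sigma_s^2)$ with $m,\sigma_s>0$, and $\eta$ is an independent centred non-singular Gaussian vector in $u^\perp$. Put $v=\operatorname{Var}S$, and let $\lambda$ be the largest eigenvalue of the covariance of $\eta$.

**Proposition 2 (Whitening is necessary).**

*(i) For every non-scalar positive definite $\Sigma$ there is an $X$ with covariance $\Sigma$ and $G_X(2)<G_{X^0}(2)$.*

*(ii) In the two-subclass model, $G_H(2)<G_{H^0}(2)$ whenever $\lambda/v\ge\pi/2$.*

In the regime of (ii), Theorem 2 shows that whitening reverses the sign of the first margin. Both propositions are proved in Appendix A.6.

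## 5 Discussion

**What a positive gap means.** After whitening, a positive gap certifies a departure from elliptical symmetry, and every such departure eventually produces one. It does not certify subclasses: the uniform law on a cube is also detected.

**Margins and their sums.** Every centred non-spherical law has infinitely many negative margins, so a negative margin does not indicate that no structure is present. The cumulative gap is the quantity whose sign is controlled.

**Scope.** The results concern population laws and global optima, and we report no experiments. The constant in Theorem 1 and the order from which its bound holds depend on $P$. Proposition 1 shows that the latter dependence is unavoidable. We do not address finite-sample calibration with an estimated covariance.

## 6 Conclusion

The whitened radial null misses exactly the elliptical laws. Every other law separates from it by at least order $k^{-2/(d-1)}$ for large $k$, and non-elliptical Gaussian mixtures separate already at $k=2$.

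## Appendix A. Proofs

In A.1–A.4, $P$ is a fixed non-spherical law and $Q=P^\circ$. For $Y\sim P$, let $\nu$ be the law of $|Y|$, and let $P_r$ be the law of $Y/|Y|$ given $|Y|=r$. Balls are closed. For unit vectors $\theta,\xi$ we repeatedly use
$$|r\theta-s\xi|^2=(r-s)^2+rs\,|\theta-\xi|^2.\tag{1}$$

### A.1 A map that contracts where the mass lies

**Lemma A.1.** *There are a compact set $E\subset(0,\infty)\cap\operatorname{supp}\nu$ with $\nu(E)>0$, a smooth diffeomorphism $F$ of the unit sphere, and $\kappa,u_0>0$ with the following property. Let $r\in E$, $u\le u_0$ and $\theta\sim P_r$. Given $\theta$, let $\xi$ be uniform among the unit vectors at distance $u$ from $F^{-1}\theta$. Then*
$$\mathbb E\,|\theta-F\xi|^2\le(1-\kappa)u^2.$$

*Proof.* The law $P_r$ is non-uniform on a set of positive radii of positive $\nu$-measure. Countably many spherical harmonics determine a law on the sphere. So there are a real harmonic $h$ of degree $\ell\ge1$ and $a>0$ such that $\int h\,dP_r\ge a$ on a set of positive measure. By inner regularity this set contains a suitable $E$.

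Let $F$ be the time-$s$ flow of the spherical gradient of $h$. That field has divergence $-\Lambda h$, where $\Lambda=\ell(\ell+d-2)$. Hence, uniformly in $\theta$,
$$e(\theta):=\frac{\|DF(F^{-1}\theta)\|_{\rm HS}^2}{d-1}=1-\frac{2s\Lambda}{d-1}\,h(\theta)+O(s^2).$$
Fix $s>0$ so small that $\int e\,dP_r\le1-2\kappa$ on $E$ for some $\kappa>0$. Taylor expansion gives $\mathbb E[\,|\theta-F\xi|^2\mid\theta\,]=u^2(e(\theta)+O(u))$ uniformly in $\theta$. ■

Fix these objects and a compact interval $I\subset(0,\infty)$ containing $E$ in its interior. Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $P$ and these choices. The order $k$ is always large.

### A.2 Optimal codebooks of a spherical law

Let $C$ be an optimal $k$-point codebook of $Q$, with cells $V_c$ of masses $m_c$. Let $c(z)$ be the centre assigned to $z$, and put $f(z)=|z-c(z)|$. Define the best insertion gain, the local scale and the tangential distortion:
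$$\gamma=\sup_y\int\big(f(z)^2-|z-y|^2\big)_+\,dQ(z),$$
$$\omega(r)=\min\{t>0:\ t^2Q(B(y,t))\ge\gamma\}\qquad(|y|=r),$$
$$\tau(z)=f(z)^2-\big(|z|-|c(z)|\big)^2.$$
The scale depends only on $|y|$ because $Q$ is spherical. Write $\omega_c=\omega(|c|)$ and $\omega_E=\max_E\omega$.

Since $Q$ has infinite support, $0<\gamma\le D_Q(k)\to0$. Inclusion of balls shows that $\omega$ is 1-Lipschitz. It tends to zero at each point of $\operatorname{supp}\nu$, so $\omega_E\to0$ and $\omega\lesssim1$ on $I$. A ball of radius $t$ whose centre has norm in $I$ covers a fraction $O(t^{d-1})$ of any centred sphere. Therefore
$$\gamma\lesssim\omega(r)^{d+1}\,\nu\big([r-\omega(r),r+\omega(r)]\big)\le\omega(r)^{d+1}\qquad(r\in I).\tag{2}$$

Two bounds follow by inserting a centre. First,
$$f(y)\le3\omega(|y|)\quad\text{for all }y,\tag{3}$$
since otherwise inserting $y$ gains at least $3\gamma$ on $B(y,\omega(|y|))$. Second, for fixed $A$ and any ball $B$ of radius $At$,
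$$Q\big(B\cap\{f\ge t\}\big)\lesssim_A\gamma/t^2.\tag{4}$$
To see this, cover $B$ by boundedly many balls of radius $t/2$. Inserting the centre of one of them gains at least $3t^2/4$ at each of its points with $f\ge t$.

Put $e_\rho(z)=\omega(\rho)\big(\big||z|-\rho\big|+\omega(\rho)\big)$. By (3), $f(z)\le\big||z|-\rho\big|+3\omega(\rho)$. Squaring gives
$$\tau(z)\le9\,e_\rho(z)\quad\text{whenever }\rho\text{ lies between }|z|\text{ and }|c(z)|,\tag{5}$$
endpoints included. In particular, $\tau(z)\le9\omega_c(|z-c|+\omega_c)$ on $V_c$.

Let $\delta_c$ be the distance from $c$ to the nearest other centre. Call $c$ *regular* if $m_c\delta_c^2\ge\gamma/2$.

**Lemma A.2 (Cells).**

*(a) Every centre satisfies $m_c\lesssim\gamma/\omega_c^2$ and $\int_{V_c}\omega_c(|z-c|+\omega_c)\,dQ\lesssim\gamma$. Over a subset of $V_c$ of mass at most $\epsilon\gamma/\omega_c^2$, with $\epsilon\le1$, this integral is $O(\sqrt\epsilon\,\gamma)$.*

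*(b) At most one centre is not regular.*

*(c) There is a constant $\omega_0>0$ such that $\delta_c\le7\omega_c$ whenever $|c|\in I$ and $\omega_c\le\omega_0$. If such a centre is regular, then*
$$m_c\gtrsim\gamma/\omega_c^2,\qquad\int_{V_c}\tau\,dQ\gtrsim\gamma.$$

*Proof.* (a) Summing (4) over dyadic shells around $c$ gives
$$Q\big(V_c\setminus B(c,t)\big)\lesssim\gamma/t^2,\qquad\int_{V_c\setminus B(c,t)}|z-c|\,dQ\lesssim\gamma/t.\tag{6}$$
By the definition of $\omega$, $Q(B(c,\omega_c/2))\le4\gamma/\omega_c^2$. The first two claims follow with $t=\omega_c/2$. For the third, split the integral at $t=\omega_c/\sqrt\epsilon$.

(b) Replace $c$ by an arbitrary point $y$, and assign all of $V_c$ to the centre nearest to $c$. Since $c$ is its cell mean, the reassignment costs $m_c\delta_c^2$. By optimality, the gain of $y$ outside $V_c$ is at most $m_c\delta_c^2$. The complements of two distinct cells cover $\mathbb R^d$, so $\gamma\le m_c\delta_c^2+m_{c'}\delta_{c'}^2$ whenever $c\ne c'$.

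(c) Choose $y$ with $|y|=|c|$ and $|y-c|=4\omega_c$. By (3), another centre lies within $3\omega_c$ of $y$, so $\delta_c\le7\omega_c$. If $c$ is regular, this and (a) give $m_c\asymp\gamma/\omega_c^2$ and $\delta_c\asymp\omega_c$.

By (6), there is a constant $A$ with $Q(V_c\setminus B(c,A\omega_c))\le m_c/3$. For small $\epsilon>0$ let
$$T=V_c\cap B(c,A\omega_c)\cap\{\tau\le\epsilon^2\omega_c^2\}.$$
If $\omega_0$ is small, points of $T$ have norm comparable to one. By (1), they make an angle $O(\epsilon\omega_c)$ with $c$. Rotations in a plane containing $c$ therefore produce $\gtrsim1/\epsilon$ disjoint copies of $T$ while moving no point of $T$ by more than $\delta_c/8$. Each copy has mass $Q(T)$.

Under these rotations, a point of $T$ within $\delta_c/4$ of $c$ stays in $V_c$. Any other point of $T$ is moved to a point with $f\ge\delta_c/8$. So all copies lie in
$$V_c\cup\big(B(c,(A+1)\omega_c)\cap\{f\ge\delta_c/8\}\big),$$
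which has mass $O(m_c)$ by (4). Hence $Q(T)\lesssim\epsilon m_c$. For a small constant $\epsilon$, at least a third of the mass of $V_c$ thus has $\tau>\epsilon^2\omega_c^2$. ■

**Lemma A.3 (Crossing a sphere).** *For $\rho\in I$, the set $X_\rho=\{z:f(z)\ge\big||z|-\rho\big|\}$ satisfies*
$$\int_{X_\rho}e_\rho\,dQ\lesssim\gamma\,\omega(\rho)^{1-d}.$$

*Proof.* Write $\omega=\omega(\rho)\lesssim1$. The region $\big||z|-\rho\big|<\omega/4$ is covered by $O(\omega^{1-d})$ balls of radius $\omega/2$ centred on the sphere of radius $\rho$. Each has mass at most $4\gamma/\omega^2$, so this region contributes $O(\gamma\omega^{1-d})$.

For $t=2^j\omega/4$ with $j\ge0$, the region $t\le\big||z|-\rho\big|<2t$ is covered by $O(1+t^{1-d})$ balls of radius $3t$. Its points in $X_\rho$ have $f\ge t$. By (4), they contribute $O(\gamma\omega(t^{-1}+t^{-d}))$. Sum over $j$. ■

### A.3 Sliding the centres in a union of shells

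Let $L\ge1$ be a parameter, to be fixed before $k\to\infty$. Implicit constants do not depend on $L$. Put
$$E_L=\{r:\operatorname{dist}(r,E)\le(4L+3)\omega_E\}.$$
For large $k$ we have $E_L\subset I$, and $\max_{E_L}\omega\to0$. So Lemma A.2(c) applies to all centres with $|c|\in E_L$. Call such a centre *good* if it is regular and
$$Q\big(V_c\cap\{|z|\notin E\}\big)\le\epsilon_0\gamma/\omega_c^2,$$
and *bad* otherwise. The constant $\epsilon_0\in(0,1)$ is fixed in the next proof, independently of $L$. We also take it small enough that the right side is less than $m_c$ for these regular centres. Every good cell then meets $\{|z|\in E\}$.

Let $J$ be a finite union of open intervals with closure in $E_L$. Let $N_g(J)$ and $N_b(J)$ count the good and bad centres with $|c|\in J$, and put
$$N_\partial(J)=\sum_{\rho\in\partial J}\omega(\rho)^{1-d}.$$

**Lemma A.4.** *There are constants $a_0,K_0>0$, independent of $L$, such that for large $k$ and every such $J$,*
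$$\Delta_k\ge a_0\gamma\,\big[N_g(J)-K_0\big(N_b(J)+N_\partial(J)\big)\big].$$

*Proof.* By Observation 1 we may assume that the bracket is positive.

*Step 1 (a random codebook).* Let $O$ be Haar orthogonal. Replace each $c\in C$ by
$$\hat c=\begin{cases}|c|\,F(O^{-1}c/|c|),&|c|\in J,\\ O^{-1}c,&|c|\notin J.\end{cases}$$
For each $\rho\in\partial J$, add an $\omega(\rho)$-net of the sphere of radius $\rho$. This adds $n\lesssim N_\partial(J)$ points.

*Step 2 (assignment).* Let $Y=r\theta\sim P$ be independent of $O$. Set $Z=rOF^{-1}\theta$ if $r\in J$, and $Z=OY$ otherwise. Given $Y$, the vector $Z$ is uniform on the sphere of radius $r$. Thus $Z\sim Q$, and given $Z$ the direction $\theta$ has law $P_r$. Put $c=c(Z)$. There are three cases.

If neither $r$ nor $|c|$ is in $J$, assign $Y$ to $\hat c$. The cost is $f(Z)^2$.

If both are in $J$, again assign $Y$ to $\hat c$. Given $(Y,Z)$, the vector $\xi=O^{-1}c/|c|$ is uniform among the unit vectors at distance $u=\big|Z/r-c/|c|\big|$ from $F^{-1}\theta$. This follows from invariance of Haar measure under the stabiliser of $F^{-1}\theta$. By (1),
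$$|Y-\hat c|^2=(r-|c|)^2+r|c|\,|\theta-F\xi|^2,\qquad\tau(Z)=r|c|u^2.$$
Since $F$ is Lipschitz, the cost is always at most $f(Z)^2+O(\tau(Z))$. If $r\in E$, then $u\lesssim\omega_E$ by (3). Lemma A.1 then bounds the expected cost given $Z$ by $f(Z)^2-\kappa\tau(Z)$.

If exactly one of $r$ and $|c|$ is in $J$, some $\rho\in\partial J$ lies between them, and $Z\in X_\rho$. Assign $Y$ to the point of the corresponding net nearest to $\rho\theta$, with $\theta$ arbitrary if $r=0$. By (1) and (5), the cost is at most
$$(r-\rho)^2+\frac r\rho\,\omega(\rho)^2\le f(Z)^2-\kappa\tau(Z)+O(e_\rho(Z)).$$

Integrate over $Z$ and apply Lemma A.3. For some constant $A_1$, the expected cost is at most
$$D_Q(k)+\sum_{|c|\in J}\Big[-\kappa\int_{V_c}\tau\,dQ+A_1\int_{V_c\cap\{|z|\notin E\}}\tau\,dQ\Big]+A_1\gamma N_\partial(J).$$
By (5) and Lemma A.2, a bad centre contributes at most $O(\gamma)$. For a good centre, the first integral is $\gtrsim\gamma$ and the second is $O(\sqrt{\epsilon_0}\,\gamma)$. Fix $\epsilon_0$ so that each good centre contributes at most $-a_0\gamma$ for a constant $a_0>0$.

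*Step 3 (restoring the number of centres).* Give each good centre $c$ with $|c|\in J$ a partner $c'\in C\setminus\{c\}$ within distance $7\omega_c$. If $|c'|\in J$, then $|\hat c-\hat c'|\lesssim\omega_c$ by (1). Otherwise some $\rho\in\partial J$ is within $7\omega_c$ of $|c|$. In that case $\omega(\rho)\le8\omega_c$, so a net point is within $15\omega_c$ of $\hat c$.

The partner graph has out-degree at most one and is therefore 3-colourable. If $K_0$ is large, then $N_g(J)\ge3n$. We can thus choose $n$ of these good centres, none the partner of another, independently of $O$. Delete their images and reassign their points to the nearby points just found.

A point assigned to such an image $\hat c$ has $Z\in V_c$ and $|Y-\hat c|\lesssim|Z-c|$. Its cost rises by $O(\omega_c(|Z-c|+\omega_c))$. By Lemma A.2(a), each deletion costs $O(\gamma)$ in expectation.

At most $k$ points remain, so the resulting expected cost is at least $D_P(k)$. Enlarging $K_0$ gives the claim. ■

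### A.4 Theorem 1

*Step 1 (bad centres have small weight).* For fixed $L$ we claim that
$$\sum_{c\text{ bad}}\omega_c^{-2}=o(1/\gamma),\qquad\sum_{c\text{ good}}\omega_c^{-2}\gtrsim1/\gamma.\tag{7}$$
If the irregular centre exists and is bad, it has $\gamma/\omega_c^2\lesssim\omega_c^{d-1}\to0$ by (2). Every other bad cell has mass more than $\epsilon_0\gamma/\omega_c^2$ outside $\{|z|\in E\}$. By (6), at least half that amount lies within $O(\omega_c/\sqrt{\epsilon_0})$ of its centre. The cells are disjoint, so for some $t_k\to0$,
$$\frac{\epsilon_0\gamma}{2}\sum_{c\text{ bad, regular}}\omega_c^{-2}\le\nu\{r:0<\operatorname{dist}(r,E)\le t_k\}\to0.$$
This proves the first claim. By (3), the good and bad cells cover $\{|z|\in E\}$. Lemma A.2(a) then gives $\nu(E)\lesssim\gamma\sum_{|c|\in E_L}\omega_c^{-2}$, and the second claim follows.

*Step 2 (a covering of the radii).* Choose $r_1,r_2,\dots\in I$ successively. At step $i$, let $r_i$ minimise $\omega$ on the compact set
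$$\{r\in I:\ |r-r_j|\ge3\omega(r)\text{ for all }j<i\},$$
and stop when this set is empty. Write $w_i=\omega(r_i)$. The $w_i$ are non-decreasing, so the intervals $[r_i-w_i,r_i+w_i]$ are disjoint. The process stops because $\omega\ge\sqrt\gamma$. By (2), $\sum_iw_i^{-(d+1)}\lesssim1/\gamma$. Every $r\in I$ is excluded at some step $i$, and for that index
$$w_i\le\omega(r),\qquad|r-r_i|<3\omega(r).\tag{8}$$
For $A>0$ put $\sigma_A(r)=\min_i\max\{w_i,|r-r_i|/A\}$. Then $\omega\ge\sigma_3$ on $I$, and
$$\int_{\mathbb R}\sigma_A^{-(d+2)}\,dr\le3A\sum_iw_i^{-(d+1)}\lesssim A/\gamma.\tag{9}$$

*Step 3 (level sets).* Define the piecewise linear function
$$\psi(r)=\max_{c\text{ good}}\ \omega_c^{-2}\Big(1-\frac{\big|r-|c|\big|}{L\omega_c}\Big)_+,\qquad J_s=\{\psi>s\}\quad(s>0).$$
A good cell meets $\{|z|\in E\}$. By (3), its centre has $\operatorname{dist}(|c|,E)\le3\omega_E$ and $\omega_c\le4\omega_E$. So $\psi$ is supported in $E_L$, and Lemma A.4 applies to each $J_s$.

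At a good centre, $\psi(|c|)\ge\omega_c^{-2}$. On the support of the term indexed by $c$ we have $\omega\le(L+1)\omega_c$, so $\psi\le(L+1)^2\omega^{-2}$ everywhere. By (7),
$$\int_0^\infty N_g(J_s)\,ds\gtrsim1/\gamma,\qquad\int_0^\infty N_b(J_s)\,ds=o(1/\gamma).$$

On that same support, (8) applied to $|c|$ gives $\sigma_{L+3}\le\omega_c$. Hence $|\psi'|\le L^{-1}\sigma_{L+3}^{-3}$ almost everywhere. The coarea formula, Hölder's inequality and (9) give
$$\int_0^\infty N_\partial(J_s)\,ds=\int_I\omega^{1-d}|\psi'|\,dr\le\frac1L\int_{\mathbb R}\sigma_3^{-(d-1)}\sigma_{L+3}^{-3}\,dr\lesssim\frac{L^{-(d-1)/(d+2)}}{\gamma}.$$
Fix $L$ large. For all large $k$,
$$\int_0^\infty\big[N_g(J_s)-K_0\big(N_b(J_s)+N_\partial(J_s)\big)\big]\,ds\gtrsim1/\gamma.$$

*Step 4 (the rate).* By (2), $\max\psi\lesssim\gamma^{-2/(d+1)}$, and the integrand vanishes for larger $s$. So for some $s$ the bracket is $\gtrsim\gamma^{-(d-1)/(d+1)}$. Lemma A.4 gives
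$$\Delta_k\gtrsim\gamma^{2/(d+1)}.$$
The bracket is also at most $k$. Hence $\gamma^{-(d-1)/(d+1)}\lesssim k$, and therefore $\Delta_k\gtrsim k^{-2/(d-1)}$.

For sharpness, a sphere has a $k$-point net of mesh $O(k^{-1/(d-1)})$, and $\Delta_k\le D_{P^\circ}(k)$. ■

### A.5 Theorem 2

A spherical law has $\Delta_2=0$. Conversely, suppose $\Delta_2=0$. Then $D_P(2)=D_{P^\circ}(2)>0$, so $P$ has more than two support points. The two optimal centres of $P^\circ$ have weighted mean zero. By Observation 1 there are therefore $a,b>0$ such that $\{a\theta,-b\theta\}$ is optimal for $P$ for every unit vector $\theta$.

The mean of $P$ lies on every line $\mathbb R\theta$, so it is zero. Put $t=(a-b)/2$ and $p=b/(a+b)$. The cell-mean conditions give, for every $\theta$,
$$P(\theta^\top Y>t)=p,\qquad\mathbb E\big[Y\mathbf 1\{\theta^\top Y>t\}\big]=pa\,\theta.\tag{10}$$

**(i)** Let the components be $\mathcal N(\mu_i,\Sigma_i)$, with weights $w_i>0$. We show that each is centred with scalar covariance. Projection to a plane preserves (10), so it suffices to treat $d=2$.

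Write $\theta=(\cos s,\sin s)$, and let $g$ be the mixture density. Differentiate the second identity of (10) in $s$ and take the inner product with $\theta'$:
$$\int_{\{\theta^\top y=t\}}(\theta'^\top y)^2g(y)\,dy=pa.$$
In the variable $x=\tan(s/2)$, this reads
$$\sum_iA_i(x)\,e^{-q_i(x)}=pa,\qquad q_i=\frac{(t-\theta^\top\mu_i)^2}{2\,\theta^\top\Sigma_i\theta}.\tag{11}$$
Here $A_i$ is $w_i(2\pi\theta^\top\Sigma_i\theta)^{-1/2}$ times the second moment of $\theta'^\top Y$ given $\theta^\top Y=t$ in component $i$. Thus $q_i$ is rational, and $A_i$ is algebraic and positive on $\mathbb R$.

We use a classical fact going back to Liouville: exponentials of rational functions with pairwise non-constant differences are linearly independent over the algebraic functions. To prove it, take a shortest relation, divide by one term and differentiate. The new relation is shorter, so all its terms vanish. Hence some $Ae^q$ is constant, with $A\ne0$ algebraic and $q$ rational and non-constant. This is impossible, because $e^q$ has an essential singularity on the Riemann sphere.

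Group the terms of (11) by $q_i$ modulo additive constants. Every group has a positive coefficient, so every $q_i$ must be constant.

If $t\ne0$, comparing $\theta$ with $-\theta$ gives $\mu_i=0$. Constancy of $q_i$ then makes $\Sigma_i$ scalar.

If $t=0$, choosing $\theta\perp\mu_i$ gives $q_i\equiv0$, so again $\mu_i=0$. By (10), $\mathbb E|\theta^\top Y|$ is constant. With $v_i(x)=(1,x)\Sigma_i(1,x)^\top$, this means
$$\sum_iw_i\sqrt{v_i(x)}=\text{const}\cdot\sqrt{1+x^2}.$$
Suppose some $v_i$ is not proportional to $1+x^2$. Continue the identity once around its root in the upper half-plane. Exactly the terms with $v_j$ proportional to $v_i$ change sign, so their sum vanishes. This contradicts positivity on $\mathbb R$. Hence every $\Sigma_i$ is scalar.

**(ii)** Rescale to the unit sphere, so that $|t|<1$. Let $Z_\ell$ be the zonal polynomial of degree $\ell\ge1$. With $w(s)=(1-s^2)^{(d-3)/2}$ and $\Lambda_\ell=\ell(\ell+d-2)$, it satisfies
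$$\big((1-s^2)wZ_\ell'\big)'=-\Lambda_\ell\,wZ_\ell.$$
Put $\alpha_\ell=\int_t^1Z_\ell w\,ds$ and $\beta_\ell=\int_t^1sZ_\ell w\,ds$. Integration by parts gives
$$\begin{aligned}\Lambda_\ell\alpha_\ell&=(1-t^2)w(t)Z_\ell'(t),\\(\Lambda_\ell-\Lambda_1)\beta_\ell&=(1-t^2)w(t)\big(tZ_\ell'(t)-Z_\ell(t)\big).\end{aligned}\tag{12}$$
If $\alpha_\ell=\beta_\ell=0$, then $Z_\ell(t)=Z_\ell'(t)=0$, contrary to uniqueness for the differential equation.

The Funk–Hecke formula (Groemer 1996) states that, for a spherical harmonic $h$ of degree $\ell$ and bounded measurable $\phi$,
$$\int\phi(\theta^\top y)h(\theta)\,d\theta=c_{d,\ell}\,h(y)\int_{-1}^1\phi Z_\ell w\,ds,\qquad c_{d,\ell}\ne0.$$
By (10), $\mathbb E\,\phi(\theta^\top Y)$ is constant in $\theta$ for $\phi(s)=\mathbf 1\{s>t\}$ and for $\phi(s)=s\mathbf 1\{s>t\}$. Integrating against $h$ gives $\alpha_\ell\int h\,dP=\beta_\ell\int h\,dP=0$. Thus every harmonic of positive degree has $P$-integral zero, and $P$ is uniform. ■

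### A.6 Propositions 1 and 2

**Proposition 1.** Let $P_\epsilon$ place mass $1-w$ uniformly on the unit sphere. Let it divide mass $w$ equally among the vertices of a centred regular $d$-simplex of radius $\epsilon$. It is centred and has scalar covariance.

As $\epsilon\to0$, both $P_\epsilon$ and $P_\epsilon^\circ$ converge in $W_2$ to a law $P_0$ with an atom at the origin. Optimal cells of $P_0$ have null boundaries, so the origin is interior to a cell. By convergence of optimal codebooks, for small $\epsilon$ and every $k\le K$, each optimal codebook of $P_\epsilon$ or $P_\epsilon^\circ$ has one cell containing $B(0,\epsilon)$.

The two laws agree outside that ball. Inside it they have the same mass, mean and second moment. Their distortions therefore agree on all these codebooks, so $\Delta_k=0$. Rescale to obtain identity covariance. ■

**Proposition 2(i).** Let $W$ be the top eigenspace of $\Sigma$, a proper subspace, and let $\theta_W$ denote projection onto it. Let $R$ be the degree-two orthogonal polynomial for the law of $|U_W|^2$, and put $h(\theta)=R(|\theta_W|^2)$. Averaging over $O(W)\times O(W^\perp)$ shows that $h$ is orthogonal to all polynomials of degree at most three. It is therefore a spherical harmonic of degree four. Also $R(1)\ne0$, since the zeros of $R$ lie in $(0,1)$.

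For small $\epsilon>0$, let $Y_\epsilon$ have density $1+\epsilon h(y/|y|)$ relative to the standard Gaussian, and let $X_\epsilon=\Sigma^{1/2}Y_\epsilon$. Then $X_\epsilon$ is centred with covariance $\Sigma$, and its radial null is $N=\mathcal N(0,\Sigma)$. Moreover,
$$D_{X_\epsilon}(C)=D_N(C)+\epsilon\,T(C)$$
for a continuous function $T$.

The optimal two-point codebooks of $N$ are $\{\pm a\theta\}$, with $a>0$ fixed and $\theta$ any unit vector in $W$ (Flury 1990). At such a codebook, $T$ is a fixed non-zero multiple of $\int|\theta^\top u|\,h(u)\,du$. Since $Z_4'(0)=0$, we have $Z_4(0)\ne0$. The Funk–Hecke formula and (12) at $t=0$ then show that this integral is a non-zero multiple of $h(\theta)=R(1)$.

Choose the sign of $h$ so that $T>0$ at all these codebooks. For small $\epsilon$, an optimal codebook $C_\epsilon$ of $X_\epsilon$ is close to one of them. Hence $D_{X_\epsilon}(2)\ge D_N(2)+\epsilon T(C_\epsilon)>D_N(2)$. Both laws have one-centre distortion $\operatorname{tr}\Sigma$. ■

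**Proposition 2(ii).** Consider a cell $B$ of mass $p\in(0,1)$, and put $q=P(B\mid S)$. Oban (2026, Appendix A.5) proves that $|\mathbb E[\eta\mathbf 1_B]|^2\le(2\lambda/\pi)P(B)(1-P(B))$ for any event $B$. Apply this conditionally on $S$, and use the Jensen and Cauchy–Schwarz inequalities. Since $v\le2\lambda/\pi$,
$$\big|\mathbb E[H\mathbf 1_B]\big|^2\le v\operatorname{Var}q+\frac{2\lambda}\pi\,\mathbb E[q(1-q)]\le\frac{2\lambda}\pi\,p(1-p).$$
The gain of the partition is the left side divided by $p(1-p)$, so $G_H(2)\le2\lambda/\pi$.

Let $Y$ be the whitened version of $H$. Oban (2026, Theorem 2(ii) and Lemma A.1) shows that $\mathbb E|\theta^\top Y|>\sqrt{2/\pi}$ for every unit $\theta$ with $u^\top\theta\ne0$. Averaging over $\theta$ gives $\mathbb E|Y|\,\mathbb E|U_1|>\sqrt{2/\pi}$. Splitting $H^0$ by sign along a leading nuisance eigenvector therefore gains at least $\lambda(\mathbb E|Y|\,\mathbb E|U_1|)^2>2\lambda/\pi$. ■
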